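# A Short Proof of Strong Convergence for the Split Feasibility Fixed Point Problem in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main theorem of Huang and Hong. The theorem concerns an anchored iteration with errors for a solvable split fixed point problem, defined by two families of firmly nonexpansive mappings that satisfy a residual comparison condition. Under their control conditions, the iterates converge strongly to the solution nearest to the anchor. Our proof combines the variance identity with a single passage to a weak limit. It needs no preliminary bound on the iterates, no division into cases, no auxiliary lemma on real sequences, and no variational characterization of the projection. It also shows that the error weights need not be summable and that the weight of the current iterate may vanish.

## 1. Introduction

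In what follows, $\mathcal H$, $\mathcal H_1$, and $\mathcal H_2$ are real Hilbert spaces and $A:\mathcal H_1\to\mathcal H_2$ is a bounded linear operator with adjoint $A^*$. If $A=0$, we read $2/\|A\|^2$ as $\infty$. We write $I$ for the identity, $\operatorname{Fix}(S)$ for the fixed point set of $S$, and $P_Cu$ for the point of a nonempty closed convex set $C$ nearest to $u$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence.

Given closed convex sets $C$ and $Q$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. When it is solvable, Byrne's $CQ$ algorithm [2] converges weakly to a solution. Huang and Hong [3] replaced the projections onto $C$ and $Q$ by families $\{S_n\}$ and $\{T_n\}$ of firmly nonexpansive self-mappings of $\mathcal H_1$ and $\mathcal H_2$. The resulting split feasibility fixed point problem (SFFP) is to find a point of

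$$
\Omega=\{x\in\mathcal H_1:\ S_nx=x \text{ and } T_nAx=Ax \text{ for all } n\in\mathbb N\}. \tag{1}
$$

To obtain strong convergence they added an anchor $u$, in the manner of Halpern [4], and studied the iteration

$$
x_{n+1}=a_nu+b_nx_n+c_nS_n\left[I-\gamma_nA^*(I-T_n)A\right]x_n+d_ne_n. \tag{2}
$$

Its data satisfy the following standing assumptions:

$$
\begin{gathered}
u,x_1\in\mathcal H_1,\qquad \{e_n\}\subseteq\mathcal H_1\text{ is bounded},\qquad \gamma_n\in(0,2/\|A\|^2),\\
a_n\in(0,1),\qquad b_n,c_n,d_n\in[0,1],\qquad a_n+b_n+c_n+d_n=1.
\end{gathered} \tag{3}
$$

We put $\tau_n=2\gamma_n-\gamma_n^2\|A\|^2$, which is positive. Their main result [3, Theorem 15] reads as follows.

*Assume (3) and $\Omega\neq\emptyset$. The iterates (2) converge strongly to $P_\Omega u$ under these conditions:*

*(H1) $a_n\to0$, $d_n/a_n\to0$, $\sum_n a_n=\infty$, and $\sum_n d_n<\infty$;*

*(H2) $\liminf_n c_n\tau_n>0$ and $\liminf_n b_nc_n>0$;*

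*(H3) there are $\kappa_1,\kappa_2:\mathbb N\to[0,\infty)$ such that, for all $n\ge m$, $x\in\mathcal H_1$, and $y\in\mathcal H_2$,*

$$
\|x-S_mx\|\le\kappa_1(m)\|x-S_nx\|,\qquad \|y-T_my\|\le\kappa_2(m)\|y-T_ny\|.
$$

The proof in [3] develops the calculus of averaged mappings, bounds the iterates, and then distinguishes whether or not $\|x_n-P_\Omega u\|$ is eventually decreasing. One case uses Xu's lemma on real sequences [5], and the other uses Maingé's lemma [6].

Shorter treatments of such iterations are known. The case distinction can be moved into a lemma on real sequences, as in Saejung and Yotkaew [7]; for a recent variant, applied in $\mathbb R^n$, see Barros et al. [8, Lemma 3.1]. One can also invoke the general theorem of Aoyama, Kimura, and Kohsaka [9], as Aoyama does in [10]. In these approaches the cited lemma or theorem must itself be proved.

The most direct approach known to us comes from the work on self-adaptive methods for split problems that followed López et al. [11]; see, for example, [12, 13]. It avoids cases by dividing the residual by $a_n$ and placing it inside the error term of Xu's lemma. One bounds the iterates, shows that this error term has a finite upper limit, determines the sign of that limit from the variational inequality for $P_\Omega u$, and applies Xu's lemma.

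We borrow the division by $a_n$ from that approach. We also borrow the idea of comparing squared distances to the anchor, which is customary in CAT(0) spaces; see Saejung [14]. Our contribution is to combine the two through the variance identity, centered at the *new* iterate. With $p=P_\Omega u$, this produces the term

$$
\|u-p\|^2-\|u-x_{n+1}\|^2
$$

in place of the usual $2\langle u-p,x_{n+1}-p\rangle$. A step that fails to make the required progress must then end closer to $u$ than $p$ is, and must nearly solve the problem. Infinitely many such steps would give a solution closer to $u$ than $p$. These steps lie in a ball automatically, so no bound on the whole sequence is needed.

Section 2 contains the elementary facts that we use, with proofs. Section 3 proves the theorem above under weaker versions of (H1) and (H2), and applies the same argument to the second algorithm of [3]. Section 4 treats maximal monotone operators and equilibrium problems. The weaker hypotheses are a by-product of the proof, and we claim no priority for them.

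## 2. Preliminaries

A mapping $S:\mathcal H\to\mathcal H$ is *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle x-y,Sx-Sy\rangle$ for all $x,y$. With $R=I-S$, this says that $\langle Sx-Sy,Rx-Ry\rangle\ge0$, or equivalently

$$
\|Rx-Ry\|^2\le\langle x-y,Rx-Ry\rangle,\qquad x,y\in\mathcal H. \tag{4}
$$

Both lemmas below are classical; see, for example, [15].

**Lemma 1.** *Let $S$ be firmly nonexpansive and $R=I-S$.*

*(a) If $Sv=v$, then $\|Rx\|^2\le\langle x-v,Rx\rangle$ and $\|Sx-v\|^2\le\|x-v\|^2-\|Rx\|^2$ for all $x$.*

*(b) If $v_n\rightharpoonup w$ and $Rv_n\to0$, then $Sw=w$.*

*(c) $\operatorname{Fix}(S)$ is closed and convex.*

*Proof.* (a) Put $y=v$ in (4), and then expand $\|(x-v)-Rx\|^2$.

(b) Put $x=v_n$ and $y=w$ in (4). In the limit, $\|Rw\|^2\le0$.

(c) A point $v$ is fixed if and only if $\|Rx\|^2\le\langle x-v,Rx\rangle$ for every $x$: use (a) in one direction and $x=v$ in the other. Each of these inequalities defines a closed convex set of points $v$. $\square$

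By (c), the set $\Omega$ is closed and convex, so $P_\Omega u$ exists when $\Omega\ne\emptyset$.

**Lemma 2 (variance identity).** *Let $\bar v=\sum_i\lambda_iv_i$ be a finite convex combination in $\mathcal H$. For every $p\in\mathcal H$,*

$$
\|\bar v-p\|^2=\sum_i\lambda_i\left(\|v_i-p\|^2-\|v_i-\bar v\|^2\right).
$$

*Proof.* Expand $\|(v_i-\bar v)+(\bar v-p)\|^2$ and sum with weights $\lambda_i$. The cross terms cancel because $\sum_i\lambda_i(v_i-\bar v)=0$. $\square$

We shall also use the facts that a bounded sequence has a weakly convergent subsequence and that the norm is weakly lower semicontinuous.

## 3. Strong Convergence Theorems

**Theorem 3.** *Let $\{S_n\}$ and $\{T_n\}$ be firmly nonexpansive families satisfying (H3), with $\Omega\ne\emptyset$. Assume (3) and*

*(i) $\sum_n a_n=\infty$ and $d_n/a_n\to0$;*

*(ii) $c_n/a_n\to\infty$ and $c_n\tau_n/a_n\to\infty$.*

*Then the iterates (2) converge strongly to $P_\Omega u$.*

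*Proof.* Put $p=P_\Omega u$ and

$$
r_n=(I-T_n)Ax_n,\qquad y_n=x_n-\gamma_nA^*r_n,\qquad z_n=S_ny_n .
$$

Since $T_nAp=Ap$ and $S_np=p$, Lemma 1(a) gives

$$
\begin{aligned}
\|y_n-p\|^2&=\|x_n-p\|^2-2\gamma_n\langle Ax_n-Ap,r_n\rangle+\gamma_n^2\|A^*r_n\|^2
\le\|x_n-p\|^2-\tau_n\|r_n\|^2,\\
\|z_n-p\|^2&\le\|y_n-p\|^2-\|y_n-z_n\|^2 .
\end{aligned} \tag{5}
$$

Apply Lemma 2 to $x_{n+1}=a_nu+b_nx_n+c_nz_n+d_ne_n$, and discard the terms $-b_n\|x_n-x_{n+1}\|^2$ and $-d_n\|e_n-x_{n+1}\|^2$. By (5) and $b_n+c_n\le1-a_n$,

$$
\begin{aligned}
\|x_{n+1}-p\|^2\le{}&(1-a_n)\|x_n-p\|^2+a_n\left(\|u-p\|^2-\|u-x_{n+1}\|^2\right)\\
&-c_n\rho_n+d_n\|e_n-p\|^2,
\end{aligned} \tag{6}
$$

where $\rho_n=\tau_n\|r_n\|^2+\|y_n-z_n\|^2+\|z_n-x_{n+1}\|^2$.

Fix $\varepsilon>0$. We claim that, for all large $n$,

$$
\|x_{n+1}-p\|^2\le(1-a_n)\|x_n-p\|^2+2\varepsilon a_n. \tag{7}
$$

Suppose not. By (i), $d_n\|e_n-p\|^2\le\varepsilon a_n$ for large $n$, so (6) shows that

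$$
\|u-x_{n+1}\|^2+\frac{c_n}{a_n}\rho_n\le\|u-p\|^2-\varepsilon \tag{8}
$$

for infinitely many $n$. These points $x_{n+1}$ lie in a ball. Hence, along a subsequence of these indices, $x_{n+1}\rightharpoonup w$ with $\|u-w\|<\|u-p\|$.

Along the same subsequence, (8) and (ii) force $r_n$, $y_n-z_n$, and $z_n-x_{n+1}$ to tend to $0$. So does $x_n-y_n=\gamma_nA^*r_n$, since $\{\gamma_n\|A\|\}$ is bounded. Thus $y_n\rightharpoonup w$ and $Ax_n\rightharpoonup Aw$. For each fixed $m$, (H3) gives

$$
\|y_n-S_my_n\|\le\kappa_1(m)\|y_n-z_n\|\to0,\qquad
\|Ax_n-T_mAx_n\|\le\kappa_2(m)\|r_n\|\to0 .
$$

Therefore $w\in\Omega$ by Lemma 1(b). This is impossible, because $p$ is the point of $\Omega$ nearest to $u$. The claim follows.

Let (7) hold for $n\ge N$. Subtracting $2\varepsilon$ from both sides and iterating, we obtain

$$
\|x_{n+1}-p\|^2-2\varepsilon\le\left(\|x_N-p\|^2-2\varepsilon\right)\prod_{k=N}^n(1-a_k).
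$$

The product tends to $0$ because $\sum_k a_k=\infty$. Hence $\limsup_n\|x_n-p\|^2\le2\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. $\square$

**Corollary 4 (Huang and Hong [3, Theorem 15]).** *Let $\{S_n\}$ and $\{T_n\}$ be firmly nonexpansive families with $\Omega\ne\emptyset$. Under (3) and (H1)–(H3), the iterates (2) converge strongly to $P_\Omega u$.*

*Proof.* Condition (i) is part of (H1). By (H2), both $c_n\tau_n$ and $c_n\ge b_nc_n$ are eventually bounded away from $0$. Since $a_n\to0$, condition (ii) follows. $\square$

*Remark 5.* Theorem 3 does not require $\sum_n d_n<\infty$, and it allows $b_n=0$ for all $n$. It also allows $c_n\to0$: for example, take $\gamma_n$ constant, $a_n=1/(n+2)$, $c_n=1/\sqrt{n+2}$, and $d_n=0$.

The second algorithm of [3], modeled there on Wang and Xu [16], can be handled in the same way. The next result is [3, Theorem 19] without its additional condition on $|a_{n+1}-a_n|$.

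**Theorem 6.** *Let $S$ and $T$ be firmly nonexpansive self-mappings of $\mathcal H_1$ and $\mathcal H_2$, with $\Omega=\operatorname{Fix}(S)\cap A^{-1}(\operatorname{Fix}(T))\ne\emptyset$. Let $\gamma\in(0,2/\|A\|^2)$, and let $a_n\in(0,1)$ satisfy $a_n\to0$ and $\sum_n a_n=\infty$. For any $x_1\in\mathcal H_1$, the iterates*

$$
x_{n+1}=S\left[(1-a_n)\left(x_n-\gamma A^*(I-T)Ax_n\right)\right]
$$

*converge strongly to the point of $\Omega$ of least norm.*

*Proof.* Put $p=P_\Omega0$ and $\tau=2\gamma-\gamma^2\|A\|^2$. Let $r_n=(I-T)Ax_n$, $y_n=x_n-\gamma A^*r_n$, and $v_n=a_n\cdot0+(1-a_n)y_n$, so that $x_{n+1}=Sv_n$. Lemma 1(a), Lemma 2, and the first line of (5) give

$$
\|x_{n+1}-p\|^2\le(1-a_n)\|x_n-p\|^2+a_n\left(\|p\|^2-\|v_n\|^2\right)-\sigma_n,
$$

where $\sigma_n=(1-a_n)\tau\|r_n\|^2+\|v_n-Sv_n\|^2$.

Suppose that, for some $\varepsilon>0$, inequality (7) fails infinitely often. At those indices $\|v_n\|^2+\sigma_n/a_n\le\|p\|^2-2\varepsilon$. Along a subsequence we therefore have $v_n\rightharpoonup w$ with $\|w\|<\|p\|$, together with $r_n\to0$ and $v_n-Sv_n\to0$. Moreover, $x_n=v_n/(1-a_n)+\gamma A^*r_n\rightharpoonup w$. Lemma 1(b) gives $w\in\Omega$, a contradiction.

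Thus (7) holds eventually for every $\varepsilon>0$, and the last paragraph of the proof of Theorem 3 gives $x_n\to p$. $\square$

## 4. Applications

We finish by recovering the applications in [3, Theorems 20 and 22]. By a *resolvent family* on $\mathcal H$ with solution set $Z$ we mean a family $\{J_\alpha\}_{\alpha>0}$ of one of the following two kinds.

(a) $J_\alpha=(I+\alpha M)^{-1}$ and $Z=M^{-1}0$, where $M$ is a maximal monotone operator on $\mathcal H$.

(b) $J_\alpha x$ is the point $z\in C$ satisfying

$$
f(z,y)+\frac1\alpha\langle y-z,z-x\rangle\ge0\qquad\text{for all }y\in C, \tag{9}
$$

and $Z=\{z\in C: f(z,y)\ge0\text{ for all }y\in C\}$. Here $C\subseteq\mathcal H$ is nonempty, closed, and convex. The function $f:C\times C\to\mathbb R$ is convex and lower semicontinuous in its second variable, and for all $x,y,z\in C$ it satisfies

$$
f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,\qquad \limsup_{t\downarrow0}f((1-t)x+tz,y)\le f(x,y).
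$$

In both cases $J_\alpha$ is single-valued, defined on all of $\mathcal H$, and firmly nonexpansive, with $\operatorname{Fix}(J_\alpha)=Z$. See [15] for (a) and [17, 18] for (b). The following known comparison supplies (H3).

**Lemma 7.** *For a resolvent family, $\lambda,\mu>0$, and $x\in\mathcal H$,*

$$
\|x-J_\lambda x\|\le\max\{1,\lambda/\mu\}\,\|x-J_\mu x\|.
$$

*Proof.* Put $q=x-J_\lambda x$ and $q'=x-J_\mu x$. Then $\langle q'-q,\,q/\lambda-q'/\mu\rangle\ge0$. In case (a) this is the monotonicity of $M$. In case (b) it follows by adding the inequalities (9) for $J_\lambda x$ and $J_\mu x$, each tested at the other point. By the Cauchy–Schwarz inequality,

$$
\left(\|q\|-\|q'\|\right)\left(\|q\|/\lambda-\|q'\|/\mu\right)\le0,
$$

so at least one factor is nonpositive. $\square$

**Theorem 8.** *Let $\{J_\alpha\}$ and $\{J'_\beta\}$ be resolvent families on $\mathcal H_1$ and $\mathcal H_2$ with solution sets $Z$ and $Z'$, and suppose that $\Omega=Z\cap A^{-1}(Z')\ne\emptyset$. Let $\alpha_n,\beta_n>0$ satisfy $\liminf_n\alpha_n>0$ and $\liminf_n\beta_n>0$. Assume (3) and conditions (i) and (ii) of Theorem 3. Then the iterates (2), with $S_n=J_{\alpha_n}$ and $T_n=J'_{\beta_n}$, converge strongly to $P_\Omega u$.*

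*Proof.* The numbers $\alpha=\inf_n\alpha_n$ and $\beta=\inf_n\beta_n$ are positive. By Lemma 7, (H3) holds with $\kappa_1(m)=\alpha_m/\alpha$ and $\kappa_2(m)=\beta_m/\beta$. Apply Theorem 3. $\square$
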